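\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condi}{Condition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\tX}{\widetilde{\boldsymbol{X}}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNP}{\mathrm{FNP}}

\begin{document}

\title{\bf False Discovery Control for Regression Heteroskedasticity: Many Signals Compensate for a Slow Mean Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The knockoff test of Chi (2022) for the effect of a feature on the conditional variance is valid when the squared error $B$ of the fitted mean is $o(n^{-1/2})$. We show that much less is needed for selecting among $p$ features when a large number $k$ of them have detectable effects. We assume exact joint model-X knockoffs and an independently trained fit with bounded error. Under moment, non-degeneracy and growth conditions, the Benjamini--Hochberg procedure applied to the uncorrected P-values asymptotically controls the false discovery rate (FDR) and finds nearly all $k$ features, provided that $nB^2\log(1/B)=o\{k\log(p/k)\}$ with $B\to0$. If the mean and its fit are tree ensembles of logarithmic depth and $p\ge n^{1+c}$, then $k\gg\sqrt{n\log n}$ suffices even for an inconsistent fit. A second procedure, which is given error and moment bounds, controls the FDR in finite samples for every $k$ and detects effects of order
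$\sqrt{\log(p/k)/n}+B\min\{1,\sqrt{\log(1/B)/k}\}$.
We prove that this order is minimax optimal for uniform features and Gaussian errors, over an explicit range of parameters. With coordinate-wise knockoffs the gain can disappear: in an example, the FDR tends to one whenever $\sqrt nB\to\infty$.
\end{abstract}

\section{Introduction}

Inference for heteroskedasticity usually starts by subtracting a fitted mean from the response. Whatever the fit misses stays in the residuals and looks like variance. For this reason, the variance difference (VD) test of Chi (2022), which combines random forests with knockoffs, is justified when the squared error $B$ of the fit satisfies $\sqrt nB\to0$. This is the familiar $n^{-1/4}$ requirement of semiparametric inference, and it is severe. The forest rate that Chi (2022) quotes from Biau (2012) is $B=O(n^{-\beta})$ with $\beta=0.75/(s\log 2+0.75)$ for a mean with $s$ active features. It meets the requirement only for $s=1$, so it does not cover a single interaction between two features.

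Genetic applications suggest a different question. In a scan for variance effects, such as the HIV-1 study in Chi (2022), all features are tested and a list is reported at a target false discovery rate (FDR). One might expect many tests to need a more accurate fit than one test. We show that they need a less accurate fit when there are many true effects, and we determine how much less.

To state the problem, let
\begin{equation}\label{model}
Y=m(\X)+\zeta(\X_{S^*})\,\varepsilon,
\end{equation}
where $\X$ has $p$ coordinates and $\varepsilon$ is independent of $\X$ with mean zero and variance one. A feature $j\notin S^*$ is null, even if it affects $m$. The goal is to recover $S^*$ from $n$ observations and an independently trained fit $\hm$ whose error is bounded. The effect $\mu_j$ of feature $j$ is the population VD contrast defined in \eqref{mub} below. Our central finding is that $k$ relevant features can be selected with small error rates once their effects are of order
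\begin{equation}\label{psi}
\psi=\sqrt{\frac{\log(p/k)}{n}}+B\min\Big\{1,\sqrt{\frac{\log(1/B)}{k}}\Big\}.
\end{equation}
The first term is present even if $m$ is known. The second is the price of the fit, and it decreases like $k^{-1/2}$. The upper bound holds for every feature distribution equipped with exact joint knockoffs (Theorem~\ref{t5}). The matching lower bound holds for uniform features and Gaussian errors when $p/k$ is large, $k\log(p/k)\le n$ and $B\le(8\log n)^{-2}$ (Theorem~\ref{t6}).

The reason for the gain is that all $p$ statistics are biased by the same function $(m-\hm)^2$. Joint knockoffs turn the features into independent random signs, and one function cannot be strongly correlated with many independent signs. A poor fit can therefore create a few false signals, but not many.

Three further results show how far this effect extends. First, no correction is needed to benefit from it. Under regularity conditions, the Benjamini--Hochberg (BH) procedure applied to the original VD P-values is asymptotically valid if $k$ features are detectable and $nB^2\log(1/B)$ is negligible relative to $k\log(p/k)$. For tree ensemble means, the fit need not even be consistent (Theorem~\ref{t3}). The proof rests on a coupling of the VD statistics with independent sums of signs that requires no accuracy of the fit. Second, for symmetric errors a similar gain holds for the knockoff filter with any importance statistic of jittered absolute residuals (Theorem~\ref{t4}). Third, the gain can vanish with the coordinate-wise knockoffs of Chi (2022), even when the feature density lies between $1/2$ and $2$ (Example~\ref{ex}).

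Related work on the effect of the mean concerns a single hypothesis or target. Wang et al.\ (2008) and Kotekal and Kundu (2025) give minimax rates for smooth means, and Feng and Song (2026) develop tests that allow the shape of the errors to vary. Balakrishnan et al.\ (2023) show that the $n^{-1/4}$ requirement cannot be removed for several functionals if only the accuracy of the fit is known. Improvements have used more information, such as non-Gaussian noise (Jin et al., 2025) or the complexity of the learner (Gu et al., 2026). The rate \eqref{psi} uses neither.

Standard FDR theory with estimated nuisance parameters makes the bias negligible uniformly over the hypotheses (Liu, 2013; Belloni et al., 2018; Javanmard and Javadi, 2019). Robustness theory for knockoffs treats errors in the feature distribution (Barber et al., 2020; Fan et al., 2025). That theory, like the recent method of Reyero-Lobo et al.\ (2026), tests conditional independence, under which a feature acting only on the mean is not null. The closest idea known to us is due to Javanmard and Montanari (2013). They weaken the sparsity requirement of the debiased Lasso by showing that its bias is small on most coordinates. Their result concerns average error rates in a linear model. To our knowledge, FDR guarantees of this kind for an arbitrary fit, and the rate \eqref{psi}, are new.

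Section~\ref{s2} describes the procedures. False discoveries are analyzed in Section~\ref{s3} and selection power in Section~\ref{s4}. The Supplementary Material contains all proofs.

\subsection{Notation}

We write $G(t)=2\Phi(-t)$, where $\Phi$ is the standard normal distribution function, and $x\vee y=\max\{x,y\}$. For a selected set $\hS$ and a nonempty set $S$, let
\[
\FDP=\frac{|\hS\setminus S^*|}{|\hS|\vee1},\qquad \FNP(S)=\frac{|S\setminus\hS|}{|S|}.
\]
The FDR is $\E(\FDP)$. Limits are taken as $n\to\infty$, and the model may depend on $n$. The relation $x_n\gg y_n$ means $y_n=o(x_n)$. We set $0/0=0$.

\section{Selection procedures}\label{s2}

\subsection{Knockoffs and variance difference statistics}

We observe $n$ independent copies of $(\X,\tX,Y)$, where $\tX$ is a vector of knockoffs. Put $\Delta=m-\hm$.

\begin{condi}\label{c1}
For each $j$, swapping $X_j$ and $\widetilde X_j$ leaves the law of $(\X,\tX)$ unchanged. The error $\varepsilon$ is independent of $(\X,\tX)$.
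\end{condi}

\begin{condi}\label{c2}
The fit $\hm$ is nonrandom, $\sup|\Delta|\le M$, and $\E\Delta^2(\X)\le B$ with $0<B\le M^2$.
\end{condi}

Condition~\ref{c1} defines the knockoffs of Cand\`es et al.\ (2018), which we call joint knockoffs. The coordinate-wise knockoffs of Chi (2022) replace swap invariance by the weaker requirement that $(\X_{-j},\widetilde X_j)$ and $(\X_{-j},X_j)$ have the same law. In Condition~\ref{c2} we have conditioned on an independent training sample. We write $L=\log(eM^2/B)$.

Fix breaks $a_1,\dots,a_p$, and let
\[
D_j=\one_{\{X_j\le a_j\}}-\one_{\{\widetilde X_j\le a_j\}},\qquad U=\{Y-\hm(\X)\}^2.
\]
Then $\E(D_jU)=\mu_j+b_j$, where the effect $\mu_j$ and the bias $b_j$ are
\begin{equation}\label{mub}
\mu_j=\E\{D_j\zeta^2(\X_{S^*})\},\qquad b_j=\E\{D_j\Delta^2(\X)\}.
\end{equation}
Swapping a null feature changes the sign of $D_j$ and preserves $\zeta(\X_{S^*})$, so $\mu_j=0$ for $j\notin S^*$. The VD statistic of Chi (2022) is $Z_j$ below, and its P-value is $G(|Z_j|)$:
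\begin{equation}\label{vd}
T_j=\frac1{\sqrt n}\sum_{i=1}^nD_{ij}U_i,\qquad
\widehat s_j^{\,2}=\frac1n\sum_{i=1}^nD_{ij}^2U_i^2,\qquad
Z_j=\frac{T_j}{(\widehat s_j^{\,2}-T_j^2/n)^{1/2}}.
\end{equation}

\subsection{Selection with uncorrected P-values}

Fix $q\in(0,1)$ and let $t(r)=G^{-1}(qr/p)$ for $0<r\le p$. The BH procedure (Benjamini and Hochberg, 1995) selects
\begin{equation}\label{bh}
\hS=\{j:|Z_j|\ge t(\widehat r)\},\qquad
\widehat r=\max\big\{r\in\{1,\dots,p\}:|\{j:|Z_j|\ge t(r)\}|\ge r\big\},
\end{equation}
so that $|\hS|=\widehat r$. If no such $r$ exists, nothing is selected. This procedure uses neither $B$ nor the number of signals.

\subsection{Selection with a bias allowance}

Suppose that $B$, $M$ and a bound $\E U^2\le s^2$ are given. For $0<r\le p$, define
\[
\ell_r=\log\frac{8p^2}{qr^2},\qquad
\kappa_r=B\min\Big\{1,\sqrt{\frac{4L}{qr}}\Big\},\qquad
u_r=3s\sqrt{\frac{\ell_r}{n}}+\kappa_r,
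\]
and let $\widehat\mu_{j,r}=n^{-1}\sum_iD_{ij}\min\{U_i,s\sqrt{n/\ell_r}\}$. With $A_r=\{j:|\widehat\mu_{j,r}|>u_r\}$, select
\begin{equation}\label{ba}
\hS=A_{\widehat r},\qquad \widehat r=\max\big\{r\in\{1,2,4,\dots\}:r\le p,\ |A_r|\ge r\big\}.
\end{equation}
Again nothing is selected if no such $r$ exists. This is a self-consistent rule in the spirit of Blanchard and Roquain (2008). Its new feature is that the bias allowance $\kappa_r$ shrinks as the list grows.

\section{Analysis of false discoveries}\label{s3}

\subsection{Total bias of the VD statistics}

Each bias satisfies $|b_j|\le B$. The next theorem shows that few of them can be that large. A \emph{forest of depth $d$} means a convex combination of regression trees that split on one feature at a time, have depth at most $d$, and take values in $[-M/2,M/2]$.

\begin{theorem}\label{t1}
Assume Conditions~\ref{c1}--\ref{c2}. Then
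\[
\sum_{j=1}^pb_j^2\le2B^2L.
\]
If furthermore $m$ and $\hm$ are forests of depth $d$, then $\sum_{j=1}^p|b_j|\le2Md\sqrt B$.
\end{theorem}

Neither bound involves $p$ or the dependence among the features. The first is the level-one inequality for functions of independent signs (Talagrand, 1996; Chang, 2002; Impagliazzo et al., 2014), applied to the signs created by the knockoffs.

\subsection{Joint distribution of the VD statistics}

A bound on the biases does not by itself control the FDR. The squared residual depends on null features through $\Delta$, so the null statistics lose their sign symmetry and may be dependent. Theorem~\ref{t2} shows that, outside a small set of features, the only material effect is a shift. Let
\[
\bar U_i=n^{-1}\lfloor nU_i\rfloor\one_{\{U_i\le n^{1/3}\}},
\]
and let $\mathcal G$ be the $\sigma$-algebra generated by all $\bar U_i$ and $|D_{ij}|$.

\begin{theorem}\label{t2}
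Assume Condition~\ref{c1}, that $\hm$ is nonrandom, $\E U^4\le K$, and $n,p\ge2$. On an extension of the probability space there are independent fair signs $\omega_{ij}$, independent of $\mathcal G$, with the following property. Put $T_j'=n^{-1/2}\sum_i\omega_{ij}|D_{ij}|\bar U_i$. For each $\eta>0$ there is a nonrandom set $J$ with $|J|\le256K\eta^{-4}(\log n)(\log p)^2$ such that, with probability at least $1-Kn^{-1/3}-2/p$,
\[
\max_{j\notin J}\big|T_j-\sqrt n(\mu_j+b_j)-T_j'\big|\le\eta+6n^{-1/6}\log p+(K+2)n^{-1/2}.
\]
\end{theorem}

Given $\mathcal G$, the $T_j'$ are independent and symmetric. No accuracy of $\hm$ is assumed. The idea is that one rounded residual carries at most $2\log n$ units of information about the $p$ signs. A sequential coupling in the style of Marton (1996) converts this information bound into a bound on how often the signs must be changed.

\subsection{FDR of the uncorrected procedure}

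Let $c>0$ be a constant.

\begin{condi}\label{c3}
$c\le\zeta\le1/c$, $M\le1/c$, $\E\varepsilon^8\le1/c$, and $\PP(D_j\ne0)\ge c$ for every $j$.
\end{condi}

\begin{condi}\label{c4}
$p\ge n^c$, $\log p=o(n^{1/9})$, $k\to\infty$, and $k=o(p)$.
\end{condi}

The requirements on $\zeta$, $\varepsilon$ and $D_j$ are those of Chi (2022). The last one excludes knockoffs that nearly copy the features. Sparsity and smoothness of $m$ are not assumed.

\begin{theorem}\label{t3}
Assume Conditions~\ref{c1}--\ref{c4} and fix $q\in(0,1)$. There is $C_0$, depending only on $c$, such that the following holds. Let $S_+$ be a set of $k$ features with $|\mu_j|\ge C_0\sqrt{\log(p/k)/n}$, and suppose that
\begin{equation}\label{h}
h:=\sum_{j=1}^p\min\Big\{1,\frac{nb_j^2}{\log(p/k)}\Big\}=o(k).
\end{equation}
Then procedure \eqref{bh} satisfies $\FDP\le q+o_{\PP}(1)$ and $\FNP(S_+)=o_{\PP}(1)$. In particular, $\limsup\E(\FDP)\le q$. Each of the following implies \eqref{h}:
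\begin{enumerate}
\item[(i)] $nB^2L=o\{k\log(p/k)\}$;
\item[(ii)] $m$ and $\hm$ are forests of depth $d$, and $d\sqrt{nB}=o\{k\sqrt{\log(p/k)}\}$.
\end{enumerate}
\end{theorem}

The $D_j$ are orthogonal, so $\sum_j\mu_j^2\le\E\zeta^4$ and the signal assumption forces $k\log(p/k)=O(n)$. This order can be reached; see the comment after Theorem~\ref{t6}. For $p\ge n^{1+c}$, Theorem~\ref{t3} has three consequences.
\begin{enumerate}
\item A fit with $B=n^{-\beta}$, $0<\beta\le1/2$, suffices if $k\gg n^{1-2\beta}$. For the forest rate in the Introduction with $s=2$, it is enough that $k\ge n^{0.3}$.
\item If $k\log(p/k)$ is of order $n$, then $B\to0$ suffices, with no rate.
\item If $m$ and $\hm$ are forests of depth $O(\log n)$, then $k\gg\sqrt{n\log n}$ suffices however poor the fit is. This includes $\hm=0$.
\end{enumerate}

\begin{remark}
Suppose that $\hm$ is random, trained independently, and $B$ bounds only its expected squared error. By Markov's inequality, the realized error is at most $\lambda_nB$ with probability tending to one, for any $\lambda_n\to\infty$. Conditions (i) and (ii) survive this inflation if $\lambda_n$ grows slowly, so the conclusions remain true.
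\end{remark}

\subsection{General knockoff statistics}

The VD statistic targets monotonic effects. For other effects one may prefer, for example, a forest importance computed from the residuals. Let
\[
R_i=|Y_i-\hm(\X_i)+\nu\varepsilon_i'|,
\]
where $\nu>0$ and the $\varepsilon_i'$ are fresh standard normal variables. Let $W_1,\dots,W_p$ be any statistics of $\{\X_i,\tX_i,R_i\}_{i=1}^n$ such that swapping feature $j$ with its knockoff changes the sign of $W_j$ and preserves the others. The knockoff filter (Barber and Cand\`es, 2015) selects $\hS=\{j:W_j\ge\widehat t\}$, where the data-dependent threshold $\widehat t\in(0,\infty]$ satisfies $|\{j:W_j\le-\widehat t\}|\le q|\hS|$.

\begin{theorem}\label{t4}
Assume Condition~\ref{c1}, that $\hm$ is nonrandom, and that $\varepsilon$ is symmetric. For all $n,p,k\ge1$ and $0<\delta\le1$,
\[
\E\frac{|\hS\setminus S^*|}{|\hS|\vee k}\le(1+\delta)q+\frac5{\delta k}\Big\{1+\frac{n\,\E\Delta^4(\X)}{2\nu^4}\Big\}.
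\]
\end{theorem}

For fixed $\nu$, the FDR is thus asymptotically at most $q$ if the filter makes at least $k\gg1+n\E\Delta^4$ selections with probability tending to one. If $\E\Delta^4=O(B^2)$, this agrees with condition (i) up to logarithms. In general $\E\Delta^4$ may be of order $B$, and then condition (i) is much weaker.

\subsection{Comparison with coordinate-wise knockoffs}

Coordinate-wise knockoffs are enough for a single VD test. They are not enough for Theorem~\ref{t3}(i).

\begin{exmp}\label{ex}
Let $a_j=1/2$, and let $N(x)$ be the number of coordinates of $x\in[0,1]^p$ that are at most $1/2$, reduced modulo $3$. Let $\X$ have density proportional to $2-\one_{\{N(x)=2\}}$, and let $\Delta(x)=\sqrt B\,\one_{\{N(x)=1\}}$ with $B\le1$. Let $\zeta$ and $\varepsilon$ be as in Condition~\ref{c3}, with $p\to\infty$ and $|S^*|=o(p)$. Draw each $\widetilde X_j$ afresh from the law of $X_j$ given $\X_{-j}$.

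Then $\PP(D_j\neq0)\ge4/9$ and $b_j=\{1/30+o(1)\}B$ for every $j$. If $\sqrt nB\to\infty$, the FDR of procedure \eqref{bh} tends to one. The same features admit joint knockoffs with $\PP(D_j\ne0)=1/4$.
\end{exmp}

\section{Selection power analysis}\label{s4}

\subsection{A finite-sample guarantee}

Theorem~\ref{t3} controls the FDR when enough signals are present. Procedure \eqref{ba} controls it in all cases, including $S^*=\emptyset$.

\begin{theorem}\label{t5}
Assume Conditions~\ref{c1}--\ref{c2} and $\E U^2\le s^2$. For all $n$, $p$ and $q\in(0,1)$, procedure \eqref{ba} satisfies $\E(\FDP)\le q$. If $S_+$ is a set of $k\ge1$ features with $|\mu_j|>2u_{k/4}$, then also $\E\{\FNP(S_+)\}\le2q$.
\end{theorem}

\subsection{Minimax signal strength}

Let $\X$ and $\tX$ be independent and uniform on $[0,1]^p$, let $a_j=1/2$ and $\varepsilon\sim N(0,1)$, and fix any $\hm$. Let $\mathcal M(\mu)$ consist of the models \eqref{model} in which $\zeta$ is monotonic in each coordinate and
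\[
\sup|\Delta|\le1,\quad\E\Delta^2(\X)\le B,\quad1\le\zeta^2\le2,\quad|S^*|=k,\quad\min_{j\in S^*}|\mu_j|\ge\mu.
\]
As in Arias-Castro and Chen (2017), we add the two error rates and define
\[
\mathcal R(\mu)=\inf_{\hS}\sup_{\mathcal M(\mu)}\E\{\FDP+\FNP(S^*)\}.
\]
The infimum is over all selection rules. They may be randomized and may use $k$, $B$, $\mu$, $\hm$ and the error distribution. A supremum over an empty class is zero.

\begin{theorem}\label{t6}
Let $n\ge12$, $p\ge2^{16}k$, $k\log(p/k)\le n$ and $0<B\le(8\log n)^{-2}$. With $\psi$ as in \eqref{psi} and a universal constant $C$,
\[
\mathcal R(\psi/100)\ge1/3\qquad\text{and}\qquad\mathcal R(C\psi)\le0.3.
\]
The number $0.3$ can be replaced by any positive constant by enlarging $C$.
\end{theorem}

The proof also shows that $\mathcal M(\mu)$ is nonempty whenever $k\mu^2\le2^{-11}$.

For bounded $k$, the rate is $\sqrt{(\log p)/n}+B$. In this case the requirement of Chi (2022) is necessary for selection at the known-mean rate, up to the factor $\sqrt{\log p}$. For $k\ge\log(1/B)$, that rate is attainable if and only if
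\[
nB^2\log(1/B)=O\{k\log(p/k)\}.
\]
Hence condition (i) of Theorem~\ref{t3} has the optimal order, including both logarithms. The uncorrected BH procedure reaches this order without knowing $B$ or $k$.

\section{Discussions}

The accuracy needed at the centering step depends on how many variance effects there are to find. With few effects, the usual rate requirement cannot be avoided in the setting of Theorem~\ref{t6}. With many effects and joint knockoffs, the tolerable squared error grows like $\sqrt{k/n}$, up to logarithms.

Our results assume exact knockoffs, fixed breaks and an independent training sample. They control proportions of errors and do not validate each individual P-value. The lower bound concerns rules that know only the size of the error of the fit, and part (ii) of Theorem~\ref{t3} shows that structure in the mean can help further. The optimal rate for forest means, and extensions to estimated knockoffs, remain open.

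\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Arias-Castro, E. and S. Chen (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11.
\item Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Barber, R. F. and E. J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\item Barber, R. F., E. J. Cand\`es, and R. J. Samworth (2020). Robust inference with knockoffs. \emph{Ann. Statist.} 48.
\item Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen, and K. Kato (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.
\item Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.
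\item Biau, G. (2012). Analysis of a random forests model. \emph{J. Mach. Learn. Res.} 13.
\item Blanchard, G. and E. Roquain (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2.
\item Cand\`es, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.
\item Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113.
\item Chi, C.-M. (2022). Testing for regression heteroskedasticity with high-dimensional random forests. arXiv:2212.02101.
\item Fan, Y., L. Gao, and J. Lv (2025). ARK: robust knockoffs inference with coupling. \emph{Ann. Statist.} 53.
\item Feng, Y. and X. Song (2026). Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.
\item Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
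\item Impagliazzo, R., C. Moore, and A. Russell (2014). An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.} 28.
\item Javanmard, A. and H. Javadi (2019). False discovery rate control via debiased lasso. \emph{Electron. J. Stat.} 13.
\item Javanmard, A. and A. Montanari (2013). Nearly optimal sample size in hypothesis testing for high-dimensional regression. \emph{Proc. 51st Allerton Conference}.
\item Jin, J., L. Mackey, and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Katsevich, E. and A. Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.
\item Kotekal, S. and S. Kundu (2025). Optimal heteroskedasticity testing in nonparametric regression. \emph{Ann. Statist.} 53.
\item Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. \emph{Ann. Statist.} 41.
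\item Marton, K. (1996). A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6.
\item Pinelis, I. (2012). An asymptotically Gaussian bound on the Rademacher tails. \emph{Electron. J. Probab.} 17.
\item Reyero-Lobo, A., B. Thirion, and P. Neuvial (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.
\item Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16.
\item Wang, L., L. D. Brown, T. T. Cai, and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36.
\end{list}}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{sA} proves Theorems~\ref{t1}--\ref{t6}. Section~\ref{sB} proves Example~\ref{ex} and a lemma used for the lower bound. We use two known tail bounds. For independent centered variables $\Upsilon_i$ with $|\Upsilon_i|\le a$ and total variance at most $v$, Bernstein's inequality gives
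\begin{equation}\label{bern}
\PP\Big(\Big|\sum_i\Upsilon_i\Big|>\sqrt{2vx}+2ax/3\Big)\le2e^{-x},\qquad x>0.
\end{equation}
For independent fair signs $\omega_i$ and constants with $\sum_iw_i^2=1$, Pinelis (2012, Theorem 1.1) gives
\begin{equation}\label{pin}
\PP\Big(\Big|\sum_iw_i\omega_i\Big|\ge x\Big)\le(1+15/x)G(x),\qquad x>0.
\end{equation}

\section{Proof of theorems}\label{sA}

\subsection{Proof of Theorem~\ref{t1}}

By Condition~\ref{c1}, the law of $D=(D_1,\dots,D_p)^\top$ is invariant under sign changes of its coordinates. Hence, for every $\theta\in\mathbb R^p$,
\[
\E e^{\theta^\top D}=\E\prod_j\cosh(\theta_jD_j)\le e^{\|\theta\|_2^2/2}.
\]
Let $B'=\E\Delta^2(\X)$, which we may assume is positive. Take $\theta=(b_1,\dots,b_p)^\top/B'$. This is the mean of $D$ under the probability measure with density $\Delta^2(\X)/B'$. Jensen's inequality for that measure gives
\[
e^{\|\theta\|_2^2}\le\E\Big\{\frac{\Delta^2(\X)}{B'}e^{\theta^\top D}\Big\}\le\frac{M^2}{B'}e^{\|\theta\|_2^2/2}.
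\]
Thus $\sum_jb_j^2\le2B'^2\log(M^2/B')$. The first claim follows because $x^2\log(eM^2/x)$ increases on $(0,M^2]$.

For the second claim, let $\X^{(j)}$ be $\X$ with $X_j$ replaced by $\widetilde X_j$. Swapping feature $j$ exchanges $\X$ and $\X^{(j)}$ and changes the sign of $D_j$. So $\E\{D_j\Delta(\X)\Delta(\X^{(j)})\}=0$, and
\[
\sum_j|b_j|\le\E\Big\{|\Delta(\X)|\sum_j|\Delta(\X)-\Delta(\X^{(j)})|\Big\}.
\]
Replacing $X_j$ changes the value of a tree only if feature $j$ is used on the path of $\X$. There are at most $d$ such features, and each change is at most $M$. Averaging over the trees of both forests bounds the inner sum by $2Md$. Finally, $\E|\Delta(\X)|\le\sqrt B$. \qed

\subsection{Proof of Theorem~\ref{t2}}

We construct the signs for one observation and repeat the construction independently for each $i$. Let $\chi_j=D_j$ if $D_j\ne0$, and let $\chi_j$ be a fresh fair sign otherwise. By Condition~\ref{c1}, $\chi$ is uniform on $\{-1,1\}^p$ and independent of $|D|=(|D_1|,\dots,|D_p|)$.

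Let $\mathcal H_j$ be generated by $|D|,\bar U,\chi_1,\dots,\chi_{j-1}$, and put $\gamma_j=\E(\chi_j\mid\mathcal H_j)$. The variable $\bar U$ takes at most $n^{4/3}+1\le n^2$ values. Write $H$ for entropy and $I$ for mutual information. Pinsker's inequality and the chain rule give
\begin{equation}\label{info}
\frac12\sum_j\E\gamma_j^2\le\sum_j\{\log2-H(\chi_j\mid\mathcal H_j)\}=I(\chi;\bar U\mid|D|)\le2\log n.
\end{equation}

If $\chi_j\gamma_j>0$, set $\omega_j=-\chi_j$ with probability $|\gamma_j|/(1+|\gamma_j|)$, using a fresh uniform variable. In all other cases set $\omega_j=\chi_j$. Condition on $\mathcal H_j$ and on the uniform variables used before step $j$. Then $\omega_j\ne\chi_j$ has probability $|\gamma_j|/2$, and $\omega_j$ is a fair sign. The conditioning determines $\omega_1,\dots,\omega_{j-1}$. Therefore $\omega$ is uniform on $\{-1,1\}^p$ and independent of $(|D|,\bar U)$.

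Let $e_j=(\chi_j-\omega_j)|D_j|\bar U$. Then $|e_j|\le2n^{1/3}$, $\E e_j=\E(D_j\bar U)$, and
\[
v_j:=\E e_j^2\le2\E(|\gamma_j|\bar U^2)\le2(K\E\gamma_j^2)^{1/2}.
\]
By \eqref{info}, $\sum_jv_j^2\le16K\log n$. So the set $J=\{j:v_j>\eta^2/(4\log p)\}$ obeys the stated size bound.

Put $\bar T_j=n^{-1/2}\sum_iD_{ij}\bar U_i$. We have
$\bar T_j-\E\bar T_j-T_j'=n^{-1/2}\sum_i(e_{ij}-\E e_j)$.
Apply \eqref{bern} with $a=4n^{-1/6}$ and $x=2\log p$, and take a union bound. With probability at least $1-2/p$,
\begin{equation}\label{cp1}
\max_{j\notin J}|\bar T_j-\E\bar T_j-T_j'|\le\eta+6n^{-1/6}\log p.
\end{equation}
Next, $0\le\bar U\le U$ and $\E(U-\bar U)\le(1+K)/n$. With probability at least $1-Kn^{-1/3}$, all $U_i$ are at most $n^{1/3}$. In that case
\begin{equation}\label{cp2}
\max_{1\le j\le p}\big|T_j-\sqrt n(\mu_j+b_j)-(\bar T_j-\E\bar T_j)\big|\le(K+2)n^{-1/2}.
\end{equation}
Combining \eqref{cp1} and \eqref{cp2} finishes the proof. \qed

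\subsection{Proof of Theorem~\ref{t3}}

Since $\min\{1,x^2\}$ is at most both $x^2$ and $|x|$, Theorem~\ref{t1} shows that (i) and (ii) each imply \eqref{h}. Assume \eqref{h} from now on. We first show that at least $k/2$ features are selected. We then bound the number of null features above every threshold that the procedure can use.

By Conditions~\ref{c2}--\ref{c3}, $\E U^4\le K$ for some $K$ depending only on $c$. Apply Theorem~\ref{t2} with $\eta=1/\log p$. By Condition~\ref{c4}, $|J|=O\{(\log p)^7\}$ and the coupling error is $o\{(\log p)^{-1/2}\}$. Put $t_k=\sqrt{\log(p/k)}$ and $t_0=G^{-1}(q)>0$. The Gaussian tail bounds give a constant $c_q>0$ with
\begin{equation}\label{tr}
c_q\log(ep/r)\le t(r)^2\le2\log\{p/(qr)\},\qquad0<r\le p.
\end{equation}

\medskip\noindent\emph{Step 1: the normalizers.}
Let $\bar s_j^2=n^{-1}\sum_iD_{ij}^2\bar U_i^2$, so that $\bar s_j\le\widehat s_j$. By Jensen's inequality, $\E(U^2\mid\X,\tX)\ge\zeta^4$. Hence $\E(D_j^2U^2)\ge c^5$. Also $\E(U^2-\bar U^2)\le2\E U/n+Kn^{-2/3}$. So $\E\bar s_j^2\ge c^5/2$ for all $j$ and large $n$.

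Let $s_0=c^{5/2}/2$. The summands of $\bar s_j^2$ are nonnegative with second moment at most $K$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
\[
\PP(\bar s_j<s_0)\le\exp\{-nc^{10}/(32K)\}.
\]
Thus the event $\mathcal A=\{\min_j\bar s_j\ge s_0\}$, which belongs to $\mathcal G$, has probability tending to one. Moreover, $\max_j\widehat s_j^{\,2}\le n^{-1}\sum_iU_i^2$. By Chebyshev's inequality, $\max_j\widehat s_j\le s_1:=2K^{1/4}$ with probability tending to one.

Let $\mathcal E$ be the intersection of these two events with \eqref{cp1} and \eqref{cp2}. Then $\PP(\mathcal E)\to1$.

\medskip\noindent\emph{Step 2: power.}
Take $C_0=2+2s_1$. At most $h$ features have $\sqrt n|b_j|>t_k$. For every $j$, Chebyshev's inequality gives
\[
\PP\{|T_j-\sqrt n(\mu_j+b_j)|>t_k\}\le\sqrt K/t_k^2\to0.
\]
Hence all but $o_{\PP}(k)$ features in $S_+$ satisfy $|Z_j|\ge|T_j|/s_1\ge2t_k$. By \eqref{tr}, $2t_k\ge t(k/2)$ for large $n$. It follows that $\PP(\widehat r\ge k/2)\to1$ and $\FNP(S_+)=o_{\PP}(1)$.

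\medskip\noindent\emph{Step 3: the biases at a given threshold.}
Let $\theta_j=\sqrt n|b_j|/s_0$ and $Q(t)=\sum_j\min\{1,\theta_j^2/t^2\}$. The function $r\log(ep/r)$ increases on $(0,p]$. So \eqref{tr} gives $t_k^2/t(r)^2\le2r/(c_qk)$ for $k/2\le r\le p$. Therefore
\begin{equation}\label{Q}
Q\{t(r)\}\le h\max\Big\{1,\frac{t_k^2}{s_0^2t(r)^2}\Big\}=O(hr/k)=o(r),
\end{equation}
uniformly in this range of $r$.

Fix $\delta\in(0,1)$. Since $|(\log G)'(x)|\le x+1$ for $x\ge0$, we can choose $0<\rho\le t_0^2/8$ such that
\begin{equation}\label{mills}
G(t-2\rho/t)\le(1+\delta)G(t),\qquad t\ge t_0.
\end{equation}
Let $\mathcal D$ be the set of distinct numbers of the form $\min\{p,(1+\delta)^lk/2\}$, $l=0,1,\dots$. In Steps 4 and 5, $r\in\mathcal D$ and $t=t(r)$, so that $t_0\le t=O(\sqrt{\log p})$. By \eqref{vd},
\begin{equation}\label{stud}
|Z_j|\ge t\quad\Longrightarrow\quad|T_j|\ge\widehat s_j\,t(1+t^2/n)^{-1/2}\ge\bar s_j\{t-t^3/(2n)\}.
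\end{equation}

\medskip\noindent\emph{Step 4: null features outside $J$.}
Let $Z_j'=T_j'/\bar s_j$. On $\mathcal E$ and for large $n$, \eqref{stud} and the coupling show that a null feature $j\notin J$ with $|Z_j|\ge t$ is counted in
\[
V'(t)=\sum_{j=1}^p\one_{\{|Z_j'|\ge t-\theta_j-\rho/t\}}.
\]
Condition on $\mathcal G$ and suppose that $\mathcal A$ occurs. The $Z_j'$ are then independent normalized sums of signs, with coefficients at most $n^{-1/6}/s_0$. Use \eqref{pin} for $x\ge15/\delta$ and the Berry--Esseen theorem for $x<15/\delta$. For large $n$, this gives
\[
\PP(|Z_j'|\ge x\mid\mathcal G)\le(1+\delta)G(x)\qquad\text{for all }j\text{ and }x\ge0.
\]
We bound the conditional mean of the $j$th term of $V'(t)$ in three cases.
\begin{enumerate}
\item If $\theta_j\le\rho/t$, it is at most $(1+\delta)^2G(t)$, by \eqref{mills}.
\item If $\rho/t<\theta_j\le t/2$, it is at most $2G(t/4)\le2e^{-t^2/32}\le Ct^{-4}\le C\rho^{-2}\theta_j^2/t^2$, with a universal constant $C$.
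\item If $\theta_j>t/2$, it is at most $1\le4\min\{1,\theta_j^2/t^2\}$.
\end{enumerate}
Since $pG(t)=qr$, summing and using \eqref{Q} gives, for large $n$ and all $r\in\mathcal D$,
\[
\E\{V'(t)\mid\mathcal G\}\le\{(1+\delta)^2q+\delta\}r\le5r.
\]
The conditional variance of $V'(t)$ is at most its conditional mean. By Chebyshev's inequality,
\begin{equation}\label{Vp}
V'\{t(r)\}\le\{(1+\delta)^2q+2\delta\}r\qquad\text{for all }r\in\mathcal D,
\end{equation}
except with conditional probability at most $\sum_{r\in\mathcal D}5/(\delta^2r)=O(1/k)$.

\medskip\noindent\emph{Step 5: null features in $J$.}
At most $4Q(t)=o(r)$ features have $\theta_j>t/2$. Consider a null feature $j\in J$ with $\theta_j\le t/2$ and $|Z_j|\ge t$. On $\mathcal E$ and for large $n$, \eqref{stud} and \eqref{cp2} show that it is counted in
\[
V''(t)=\sum_{j\in J}\one_{\{|\bar T_j-\E\bar T_j|\ge s_0t/4\}}.
\]
Apply \eqref{bern} with $v=\sqrt K$, $a=2n^{-1/6}$, and $x$ a small multiple of $t^2$. This is allowed because $n^{-1/6}t\to0$. By \eqref{tr}, each term has mean at most $2(r/p)^\alpha$ for some constant $\alpha\in(0,1/2]$. Hence
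\begin{equation}\label{Vpp}
\E\sum_{r\in\mathcal D}\frac{V''\{t(r)\}}r\le2|J|p^{-\alpha}\sum_{r\in\mathcal D}r^{\alpha-1}\to0.
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{Vp} and \eqref{Vpp}, the following holds with probability tending to one. For every $r\in\mathcal D$, at most $\{(1+\delta)^2q+3\delta\}r$ null features satisfy $|Z_j|\ge t(r)$. If $\widehat r\ge k/2$, there is $r\in\mathcal D$ with $\widehat r\le r\le(1+\delta)\widehat r$, and then $t(r)\le t(\widehat r)$. So, with probability tending to one,
\[
\FDP\le(1+\delta)\{(1+\delta)^2q+3\delta\}.
\]
As $\delta$ is arbitrary and $\FDP\le1$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{t4}}

We combine a maximal inequality of the type used by Katsevich and Ramdas (2020) with a change of measure. Let $P_1$ be the law of $\{\X_i,\tX_i,R_i\}_{i=1}^n$, and let $P_0$ be that law when $\Delta=0$.

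By symmetry of $\varepsilon$, the conditional law of $R$ given $(\X,\tX)$ is unchanged if $\Delta$ is multiplied by an independent fair sign $\omega$. For a constant $z$, the likelihood ratio of $\omega z+\nu\varepsilon'$ with respect to $\nu\varepsilon'$ has second moment $\cosh(z^2/\nu^2)$. The corresponding Kullback--Leibler divergence is therefore at most $\log\cosh(z^2/\nu^2)\le z^4/(2\nu^4)$. Adding $\zeta\varepsilon$ and taking absolute values cannot increase it. Thus
\[
\mathrm{KL}(P_1\|P_0)\le n\E\Delta^4(\X)/(2\nu^4).
\]

Let $V^{\pm}(t)=|\{j\notin S^*:\pm W_j\ge t\}|$ and
$\Xi=\sup_{t>0}\{V^+(t)-(1+\delta)V^-(t)\}\ge0$.
Under $P_0$, swapping null features preserves the law of the data. So, given all $|W_j|$, the nonzero null statistics have independent fair signs. Order them by decreasing magnitude. Then $\Xi$ is at most the maximum of a random walk whose steps are $1$ and $-(1+\delta)$ with equal probability.

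For $\lambda=4\delta/9$, Hoeffding's lemma bounds the moment generating function of one step at $\lambda$ by
$\exp\{-\lambda\delta/2+\lambda^2(2+\delta)^2/8\}\le1$.
The maximal inequality for nonnegative supermartingales gives $P_0(\Xi\ge x)\le e^{-\lambda x}$, and hence $\E_{P_0}e^{\lambda\Xi/2}\le2$. By the Donsker--Varadhan inequality,
\[
\E_{P_1}\Xi\le\frac2\lambda\{\mathrm{KL}(P_1\|P_0)+\log2\}\le\frac5\delta\Big\{1+\frac{n\E\Delta^4(\X)}{2\nu^4}\Big\}.
\]
Finally, $|\hS\setminus S^*|\le(1+\delta)V^-(\widehat t)+\Xi\le(1+\delta)q|\hS|+\Xi$. Divide by $|\hS|\vee k$ and take expectations. \qed

\subsection{Proof of Theorem~\ref{t5}}

In this proof $r$ ranges over the powers of two in $[1,p]$. Call $j$ \emph{noisy at $r$} if $|\widehat\mu_{j,r}-\mu_j-b_j|>3s\sqrt{\ell_r/n}$. Call it \emph{biased at $r$} if $|b_j|>\kappa_r$.

Since $\max\{u-y,0\}\le u^2/(4y)$, truncation changes the mean by at most $(s/4)\sqrt{\ell_r/n}$. By \eqref{bern} and $\sqrt2+4/3+1/4<3$,
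\begin{equation}\label{noisy}
\PP(j\text{ is noisy at }r)\le2e^{-\ell_r}=qr^2/(4p^2).
\end{equation}
No feature is biased at $r$ if $\kappa_r=B$. Otherwise, by Theorem~\ref{t1}, at most $2B^2L/\kappa_r^2=qr/2$ features are biased at $r$.

A null feature in $A_r$ must be noisy or biased at $r$. Let $N_r$ be the number of features that are noisy at $r$. Since $|A_{\widehat r}|\ge\widehat r$, we have $\FDP\le q/2+\sum_rN_r/r$. By \eqref{noisy}, the sum has mean at most $q\sum_rr/(4p)\le q/2$. This proves the first claim.

Let $r_*$ be the largest power of two not exceeding $(k/2)\vee1$, so that $k/4\le r_*\le k$. Let $N_*$ be the number of features in $S_+$ that are biased at $r_*$ or noisy at some $r$. Since $\sum_rr^2\le4p^2/3$,
\[
\E N_*\le qr_*/2+qk/3\le qk.
\]
Every other feature in $S_+$ satisfies $|\widehat\mu_{j,r}|\ge|\mu_j|-u_{r_*}>u_{r_*}\ge u_r$ for all $r\ge r_*$. If $N_*\le k/2$, there are at least $\lceil k/2\rceil\ge r_*$ such features. Then $\widehat r\ge r_*$, and all of them are selected. If $N_*>k/2$, the number of missed features is at most $k<2N_*$. In both cases $\FNP(S_+)\le2N_*/k$, and the second claim follows. \qed

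\subsection{Proof of Theorem~\ref{t6}}

In $\mathcal M(\mu)$ we have $\E U^2\le25$. Theorem~\ref{t5} with $s=5$ and $M=1$ gives risk at most $3q$ whenever $\mu>2u_{k/4}$. Under the stated restrictions, $u_{k/4}$ is at most $\psi$ times a constant depending only on $q$. This proves the upper bound.

For the lower bound we treat the two terms of $\psi$ separately. Let $\xi_j=2\one_{\{X_j\le1/2\}}-1$, so that $\mu_j=\E(\xi_j\zeta^2)/2$. We use the functions $F_S$ of Lemma~\ref{lem} in Section~\ref{sB2}.

\medskip\noindent\emph{The first term.}
Take $\Delta=0$ and $\zeta^2=1+F_S/8$, with $\Gamma=8$ and $|S|=k$. By Lemma~\ref{lem}, this model belongs to $\mathcal M(\tau/32)$ whenever $k\tau^2\le1/2$. This proves the comment on nonemptiness. Now set $\tau^2=\log(p/k)/(2n)$, and draw $S$ uniformly from the sets of size $k$.

For $v,v'\ge1$, the divergence of $N(0,v)$ from $N(0,v')$ is at most $(v-v')^2/2$. Compare each model with the one in which $\zeta^2=9/8$. The mutual information $I$ between $S$ and the data then satisfies
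\[
I\le\frac n{128}\E(F_S-1)^2\le\frac{nk\tau^2}{64}=\frac{k\log(p/k)}{128}.
\]
If $\FDP+\FNP(S)\le1/2$, then $|\hS|\le2k$ and $|\hS\cap S|\ge k/2$. For a fixed set $\hS$, a union bound over its subsets of size $\lceil k/2\rceil$ shows that this event has probability at most
\[
4^k(k/p)^{k/2}\le(k/p)^{k/4}.
\]
By Fano's inequality, its probability for any rule is at most
\[
\frac{I+\log2}{(k/4)\log(p/k)}\le\frac1{32}+\frac14.
\]
Hence $\mathcal R(\mu)\ge23/64>1/3$ for $\mu\le(32\sqrt2)^{-1}\sqrt{\log(p/k)/n}$.

\medskip\noindent\emph{The second term.}
We let a rough mean imitate noise, as in Wang et al.\ (2008). Choose disjoint sets $S_1,S_2\subset\{1,\dots,p-1\}$ of size $k$, and set
\[
\Gamma=\frac1{2B\log n},\qquad\tau^2=\min\Big\{1,\frac{\log(1/B)}{2k}\Big\},\qquad g_l=\frac B2F_{S_l}\quad(l=1,2).
\]
The bound on $B$ gives $4e^{k\tau^2}\le4B^{-1/2}\le\Gamma$, so Lemma~\ref{lem} applies. In particular, $0\le g_l\le1/(4\log n)$ and $\E g_l\le B/2$.

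Let $z_1,\dots,z_N$ be independent standard normal variables, and let $\bar z_i$ be $z_i$ clipped to $[-2\sqrt{\log n},2\sqrt{\log n}]$. For $l=1,2$, define a random model by
\[
S^*=S_l,\qquad\zeta^2=1+g_l,\qquad\Delta(x)=\sqrt{g_{3-l}(x)}\;\bar z_{\lceil Nx_p\rceil\vee1}.
\]
Then $|\Delta|\le1$ and $\mu_j\ge B\tau/8$ for $j\in S_l$. Given the $z_i$, we have $\E\Delta^2(\X)\le(B/2)N^{-1}\sum_iz_i^2$. By Chebyshev's inequality, the model belongs to $\mathcal M(B\tau/8)$ with probability at least $1-2/N$.

Let $P_*$ be the law of a sample from $Y=\hm(\X)+(1+g_1+g_2)^{1/2}\varepsilon$. Suppose that the $n$ values $X_{ip}$ fall in distinct intervals of the grid. Without clipping, and after averaging over the $z_i$, the responses would then have the same conditional law as under $P_*$. A collision has probability at most $n^2/N$. Clipping affects the sample with probability at most $nG(2\sqrt{\log n})\le1/n$. So, for both values of $l$, the law of the data is within $n^2/N+1/n$ of $P_*$ in total variation.

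Let $\mathcal L_l\in[0,2]$ be the loss $\FDP+\FNP(S^*)$ when $S^*=S_l$. If $\hS\ne\emptyset$, the two false discovery proportions sum to at least one, because $S_1$ and $S_2$ are disjoint. If $\hS=\emptyset$, both losses equal one. Hence some $\mathcal L_l$ has mean at least $1/2$ under $P_*$. It follows that
\[
\mathcal R(B\tau/8)\ge\frac12-2\Big(\frac{n^2}N+\frac1n\Big)-\frac4N.
\]
Letting $N\to\infty$ gives $\mathcal R(B\tau/8)\ge1/2-2/n\ge1/3$.

One of the two terms of $\psi$ is at least $\psi/2$, and $64\sqrt2<100$. As $\mathcal R$ is nonincreasing, the two bounds together give $\mathcal R(\psi/100)\ge1/3$. \qed

\section{Proofs of Example~\ref{ex} and Lemma~\ref{lem}}\label{sB}

\subsection{Proof of Example~\ref{ex}}

Let $N_{-j}$ be the count modulo $3$ with coordinate $j$ omitted. Under the uniform law, $N_{-j}$ is asymptotically uniform on $\{0,1,2\}$. Under the given density, its probabilities therefore tend to $4/10$, $3/10$ and $3/10$. Given $\X_{-j}$, the event $X_j\le1/2$ has probability $1/2$, $1/3$ and $2/3$ in these three cases. Hence $\PP(D_j\ne0)\ge4/9$, and
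\[
b_j=\E\,\mathrm{Cov}\big\{\one_{\{X_j\le1/2\}},\Delta^2(\X)\mid\X_{-j}\big\}
=B\Big\{\frac4{10}\cdot\frac14-\frac3{10}\cdot\frac29+o(1)\Big\}=\Big\{\frac1{30}+o(1)\Big\}B.
\]
For a null feature, $\zeta$ is a function of $\X_{-j}$ and $\E(D_j\mid\X_{-j})=0$, so $\mu_j=0$.

If $\sqrt nB\to\infty$, the null statistics $T_j$ have a common mean that tends to infinity, and bounded variances. Also $\max_j\widehat s_j^{\,2}\le n^{-1}\sum_iU_i^2=O_{\PP}(1)$. Thus all but $o_{\PP}(p)$ P-values are below $q/2$. With probability tending to one, procedure \eqref{bh} selects at least $p/2$ features. Then $\FDP\ge1-2|S^*|/p\to1$.

For the last claim, the density of $\X$ is at least $1/2$. Its law is thus an equal mixture of the uniform law and another law $P'$. With probability $1/2$, let $\X$ and $\tX$ be independent and uniform. Otherwise let $\X=\tX\sim P'$. Both components are swap invariant, so the mixture is too, and $\PP(D_j\ne0)=1/4$. \qed

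\subsection{Lemma~\ref{lem} and its proof}\label{sB2}

\begin{lemma}\label{lem}
Let the $\xi_j$ be independent fair signs, $|S|=k$, $0\le\tau\le1$ and $\Gamma\ge4e^{k\tau^2}$. Define
\[
F_S=\min\Big\{\Gamma,\prod_{j\in S}(1+\tau\xi_j)\Big\}.
\]
Then $F_S$ is nondecreasing in each $\xi_j$, $\E F_S\le1$, $\E(F_S-1)^2\le e^{k\tau^2}-1$, and $\E(\xi_jF_S)\ge\tau/2$ for $j\in S$.
\end{lemma}

\begin{proof}
The product is nonnegative and nondecreasing, with mean one and second moment $(1+\tau^2)^k\le e^{k\tau^2}$. Truncation at $\Gamma\ge1$ does not increase it or its distance from one. This gives the first three claims.

For the last claim, let $\Lambda$ be the product with factor $j$ omitted. Then
\begin{align*}
\E(\xi_jF_S)&=\tfrac12\E\big[\min\{\Gamma,(1+\tau)\Lambda\}-\min\{\Gamma,(1-\tau)\Lambda\}\big]\\
&\ge\tau\,\E\big(\Lambda\one_{\{\Lambda\le\Gamma/2\}}\big)\ge\tau\big(1-2\E\Lambda^2/\Gamma\big)\ge\tau/2.\qedhere
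\end{align*}
\end{proof}

\end{document}
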